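\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}

\title{Misidentifying Activity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lewis and Wright showed that, under a transversality condition, approximate critical points of a composite function $h\circ c$ identify pieces of the graph of $\partial h$ that contain a true multiplier. We study how far this result can be improved. For decompositions into polyhedra together with their faces, identification is correct under every linear tilt of the objective if and only if a certain rank condition holds. In nonlinear programming this condition is exactly the relaxed constant positive linear dependence condition. Whenever it fails, some objective makes the proximal linearized method return a wrong index set at every step of a convergent run, on a reformulation with two extra variables. The conclusion has a limit as well. We construct a strongly convex piecewise quadratic problem, satisfying transversality, on which the method with any sufficiently large prox parameter visits the actively sufficient sets in any prescribed order, from a suitable starting point.
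\end{abstract}

\section{Introduction}

We examine the reach of the identification theory developed by Lewis and Wright \cite{LW} for the composite problem
\[
\min_x\ h\big(c(x)\big).
\]
Our terminology is that of \cite{RW}, and the following assumption is in force throughout.

\begin{assumption}
The map $c\colon\R^n\to\R^m$ is continuously differentiable. The function $h\colon\R^m\to\bar\R$ is lower semicontinuous, and is finite at $\bar c=c(\bar x)$.
\end{assumption}

We write $A(x)=\nabla c(x)^*$ and $\bar A=A(\bar x)$, and denote null spaces by $N(\cdot)$. A constraint qualification should serve for all objectives, so we consider all the \emph{tilted} functions $h(c(x))-\ip{g}{x}$ with $g\in\R^n$. We do not presume that $\bar x$ is critical.

\begin{definition}
Consider a closed set $G\subset\gph(\partial h)$. It is {\bf actively sufficient} for $g$ if it contains a point $(\bar c,v)$ with $\bar Av=g$. It is {\bf revealable} for $g$ if there are sequences $x_r\to\bar x$, $c_r\to\bar c$ and $v_r\in\partial h(c_r)$ with
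\begin{equation}\label{reveal}
h(c_r)\to h(\bar c),\qquad A(x_r)v_r\to g,\qquad \dist\big((c_r,v_r),G\big)\to0 .
\end{equation}
It is {\bf reliable} if it is actively sufficient for every $g$ for which it is revealable.
\end{definition}

The first notion comes from \cite{LW}. In sequential form, the main result of that paper says that every closed set $G\subset\gph(\partial h)$ is reliable under the transversality condition
\begin{equation}\label{cq}
\partial^\infty h(\bar c)\cap N(\bar A)=\{0\}.
\end{equation}
(It is stated for $g=0$ at a critical point, but the argument is general: \eqref{cq} bounds the sequence $v_r$, and any cluster point is the required multiplier.) For nonlinear programs, \eqref{cq} is the Mangasarian--Fromovitz condition. Lewis and Wright then apply their result to a proximal linearized subproblem, and observe that its solutions may reveal some actively sufficient sets and miss others.

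Our first question is how far \eqref{cq} can be weakened. Section~\ref{sec:main} gives an exact answer for the decompositions suggested in \cite[Section 3]{LW}, namely polyhedra listed with all their faces. The main step turns any violation of a rank condition into a tilt for which a wrong piece is revealed. Sections~\ref{sec:dec} and~\ref{sec:nlp} show that four known constraint qualifications are the exact thresholds for four successively richer families of pieces. Section~\ref{sec:prox} produces the failures along actual runs of the proximal method. Our second question is whether, when \eqref{cq} does hold, the sets found by that method must settle down. Section~\ref{sec:order} shows that they can occur in every order.

The closest predecessor of \cite{LW} is \cite{OW}. Later work on identification in degenerate problems, such as \cite{DL,FMP,DILY}, concerns sequences whose subgradients or multipliers converge. Here they need not even be bounded. Unbounded multipliers are familiar in the literature on constraint qualifications \cite{QW,RCPLD,CRSC,XY}, where the question is whether the limit point has \emph{some} multiplier. For nonlinear programs, the weakest condition guaranteeing this for all objectives is the cone-continuity property \cite{CCP}. Identification also asks where the multiplier lies, and we shall see that cone continuity is then not enough. We know of no earlier necessity result for this question.

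\section{Main result}\label{sec:main}

We first describe the pieces that we can treat.

\begin{definition}
A closed set $G\subset\gph(\partial h)$ meeting $\{\bar c\}\times\R^m$ has {\bf polyhedral horizon} $R$ if $R\subset\R^m$ is a polyhedral convex cone and
\begin{equation}\label{horizon}
G\cap(U\times\R^m)=C+(\{0\}\times R)
\end{equation}
for some neighborhood $U$ of $\bar c$ and some compact set $C$. A polyhedral cone $R$ is {\bf balanced} if $\ri R$ meets $N(\bar A)$. It has {\bf constant rank} if $\dim A(x)(\spn R)$ is constant for $x$ near $\bar x$.
\end{definition}

Every polyhedron in the graph that meets $\{\bar c\}\times\R^m$ has a polyhedral horizon: take $U$ to be a cube and apply the Minkowski--Weyl theorem. A polyhedron missing $\{\bar c\}\times\R^m$ is never revealable, because its projection onto the first factor is closed. If $h$ is Lipschitz near $\bar c$, every closed piece meeting $\{\bar c\}\times\R^m$ has horizon $\{0\}$.

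We use the following standard fact twice. \emph{If linear maps $B_r\to B$ on a finite-dimensional space all have the same rank as $B$, then each vector in $N(B)$ is a limit of vectors in $N(B_r)$.} Indeed, any cluster point of orthonormal bases of $N(B_r)$ is an orthonormal basis of $N(B)$, so the orthogonal projectors converge.

\begin{lemma}\label{closed}
Suppose every balanced face of a polyhedral cone $R$ has constant rank. If $x_r\to\bar x$, $u_r\in R$ and $A(x_r)u_r\to e$, then $e\in\bar AR$.
\end{lemma}

\begin{proof}
Replace $u_r$ by the shortest vector in $R$ with the same image under $A(x_r)$. It suffices to show that the new sequence is bounded. If not, then along a subsequence $|u_r|\to\infty$, and $w_r=u_r/|u_r|$ converges to a unit vector $w\in R\cap N(\bar A)$. The face $R'$ of $R$ with $w\in\ri R'$ is balanced, so it has constant rank. Hence there are vectors $w_r'\in\spn R'$ with $A(x_r)w_r'=0$ and $w_r'\to w$.

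Describe $R$ by finitely many homogeneous linear inequalities. Those that are tight at $w$ hold with equality on $\spn R'$, so $w_r-\frac12w_r'$ satisfies them. It satisfies the others for large $r$, since it converges to $\frac12w$. Thus $|u_r|(w_r-\frac12w_r')$ eventually lies in $R$, has the same image as $u_r$, and is shorter. This is a contradiction.
\end{proof}

In the other direction, a jump in rank always creates a false limit.

\begin{lemma}\label{escape}
Suppose a polyhedral cone $R$ is balanced and does not have constant rank. Then there are sequences $x_r\to\bar x$ and $u_r\in R$ such that $A(x_r)u_r$ converges to a unit vector $e$ orthogonal to $\bar AR$.
\end{lemma}

\begin{proof}
Let $L=\spn R$, let $S=\bar AL$, and let $\Pi$ be the orthogonal projector onto $S$. Rank is lower semicontinuous, so there are points $x_r\to\bar x$ with
\begin{equation}\label{jump}
\dim A(x_r)L>\dim S .
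\end{equation}
The maps $B_r=\Pi A(x_r)\colon L\to S$ converge to the surjection $\bar A\colon L\to S$, so they are surjective for large $r$. Since $R$ is balanced, the fact above shows that $N(B_r)$ meets $\ri R$ for large $r$. The intersection is then a nonempty open subset of $N(B_r)$.

The subspace $N(B_r)$ has codimension $\dim S$ in $L$. By \eqref{jump}, the map $A(x_r)$ does not vanish on it, and hence does not vanish on $N(B_r)\cap\ri R$. After scaling, we obtain $u_r\in N(B_r)\cap R$ with $|A(x_r)u_r|=1$. These unit vectors lie in $S^\perp$, and a subsequence of them converges.
\end{proof}

The main result follows from the two lemmas.

\begin{theorem}\label{main}
Let $G\subset\gph(\partial h)$ have polyhedral horizon $R$.
\begin{itemize}
\item[\rm(a)] If every balanced face of $R$ has constant rank, then $G$ is reliable.
\item[\rm(b)] If $R$ is balanced and does not have constant rank, then $G$ is not reliable.
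\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose \eqref{reveal} holds. By \eqref{horizon}, for large $r$ there are $(c_r',k_r)\in C$ and $u_r\in R$ with $c_r'-c_r\to0$ and $k_r+u_r-v_r\to0$. Along a subsequence, $(c_r',k_r)\to(\bar c,k)\in C$, and then $A(x_r)u_r\to g-\bar Ak$. Lemma~\ref{closed} gives $u\in R$ with $\bar A(k+u)=g$. The point $(\bar c,k+u)$ lies in $G$.

(b) Take $x_r$, $u_r$ and $e$ from Lemma~\ref{escape}. Choose $k$ to maximize $\ip{e}{\bar Ak}$ subject to $(\bar c,k)\in C$, and set $g=\bar Ak+e$. The sequences $c_r=\bar c$ and $v_r=k+u_r$ satisfy \eqref{reveal}. However, since $e$ is orthogonal to $\bar AR$, every point $(\bar c,v)\in G$ satisfies
\[
\ip{e}{\bar Av}\le\ip{e}{\bar Ak}=\ip{e}{g}-1 .
\]
Thus $G$ is not actively sufficient for $g$.
\end{proof}

When faces are included in the decomposition, the two parts match. No convexity of $h$ is needed.

\begin{corollary}\label{family}
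Let $\mathcal G$ be a family of subsets of $\gph(\partial h)$ of either of the following kinds:
\begin{itemize}
\item[\rm(i)] each member has a polyhedral horizon, and each face of that horizon is the horizon of a member;
\item[\rm(ii)] each member is a polyhedron, and each of its nonempty faces is a member.
\end{itemize}
Then all members of $\mathcal G$ are reliable if and only if every balanced horizon of a member has constant rank.
\end{corollary}

\begin{proof}
Case (i) is immediate. In case (ii), discard the members that miss $\{\bar c\}\times\R^m$. The horizon $R$ of a remaining member $G$ is the recession cone of $P=\{v:(\bar c,v)\in G\}$. Any face of $R$ has the form $R\cap y^\perp$ with $y$ in the polar of $R$. The maximizers of $\ip{y}{\cdot}$ over $P$ form a nonempty face $P'$ with recession cone $R\cap y^\perp$. Turn into equations those inequalities defining $G$ that are tight on $\{\bar c\}\times P'$. The result is a face of $G$ whose slice at $\bar c$ is $P'$, so we are in case (i).
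\end{proof}

Rank conditions on faces are known as sufficient conditions for the existence of multipliers. The ``constant rank of the subspace component'' (CRSC) of \cite{CRSC}, extended to conic problems in \cite{AHMR}, tests one distinguished face. For a nonlinear program, that face is the largest balanced one. Identification requires the test on all balanced faces.

\section{Dependence on the decomposition}\label{sec:dec}

Finer decompositions carry more information, but they also demand stronger hypotheses. The next result treats two extreme cases.

\begin{proposition}\label{extreme}
Suppose $h$ is convex and $\partial h(\bar c)\ne\emptyset$, and let $Z=\partial^\infty h(\bar c)\cap N(\bar A)$.
\begin{itemize}
\item[\rm(a)] Every polyhedron in $\gph(\partial h)$ is reliable if and only if $A(x)Z=\{0\}$ for all $x$ near $\bar x$.
\item[\rm(b)] Suppose $\bar A$ is not constant on $\partial h(\bar c)$. Then every closed subset of $\gph(\partial h)$ is reliable if and only if $Z=\{0\}$.
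\end{itemize}
\end{proposition}

\begin{proof}
Here $\partial^\infty h(\bar c)$ is the recession cone of $\partial h(\bar c)$ \cite[Proposition 8.12]{RW}. Fix any $\bar v\in\partial h(\bar c)$.

(a) For $u\in Z$, the polyhedron $\{\bar c\}\times(\bar v+\R_+u)$ has the balanced horizon $\R_+u$. If it is reliable, Theorem~\ref{main}(b) gives $A(x)u=0$ near $\bar x$. Applying this to finitely many vectors of $Z$ that span $\spn Z$ proves necessity.

Conversely, let $R'$ be a balanced face of the horizon of a polyhedron in the graph, so that $R'\subset\partial^\infty h(\bar c)$. Take $w\in\ri R'\cap N(\bar A)$. For any $u\in\spn R'\cap N(\bar A)$, both $w$ and $w+\tau u$ lie in $Z$ for small $\tau>0$, whence $A(x)u=0$. The rank of $A(x)$ on $\spn R'$ therefore cannot increase near $\bar x$. By lower semicontinuity it is constant, and Theorem~\ref{main}(a) applies.

(b) Sufficiency is the theorem of \cite{LW}. Suppose $0\ne u\in Z$. Let $g=\bar A\bar v$, and choose $v'\in\partial h(\bar c)$ with $\bar Av'\ne g$. The curve
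\[
G=\big\{\big(\bar c,\ \bar v+\tau u+\tau^{-1}(v'-\bar v)\big):\tau\ge1\big\}
\]
is a closed subset of the graph and is not actively sufficient for $g$. Yet \eqref{reveal} holds with $x_r=\bar x$, $c_r=\bar c$ and $v_r=\bar v+ru$.
\end{proof}

Without a polyhedral horizon, constant rank is not enough. We show this for the analogue, for semidefinite constraints, of the decomposition by rank in \cite[Example 3.4]{LW}.

\begin{example}
Let $h$ be the indicator function of the negative semidefinite $3\times3$ matrices. Let $\bar x=0\in\R^3$, and let $c$ be the linear map with adjoint
\[
\bar AY=(Y_{12},\ Y_{23},\ Y_{22}-Y_{33}).
\]
Then $A(x)$ does not depend on $x$, and $\partial h(0)$ is the positive semidefinite cone. Since $\bar A$ is surjective and annihilates the identity, every tilt has a multiplier, in contrast to the badly behaved systems of \cite{Pataki}. Let $G$ consist of the pairs $(X,Y)$ in the graph for which $Y$ has rank at most one. For $y=(r,1/r,0)$ we have $\bar A(yy^T)=(1,0,r^{-2})$, so $G$ is revealable for $g=(1,0,0)$. It is not actively sufficient, because $y_2y_3=0$ and $y_2^2=y_3^2$ force $y_1y_2=0$.
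\end{example}

\section{Classical nonlinear programming}\label{sec:nlp}

We now specialize to the problem
\[
\text{(NLP)}\qquad \min f(x)\quad\text{subject to}\quad p(x)=0,\quad q(x)\le0,
\]
where $f$, $p=(p_1,\dots,p_s)$ and $q=(q_1,\dots,q_t)$ are continuously differentiable. The point $\bar x$ is feasible, with active set $\bar J=\{j:q_j(\bar x)=0\}$. As in \cite{LW}, take $c=(f,p,q)$, and let $h(c_0,y,w)$ equal $c_0$ when $y=0$ and $w\le0$, and $+\infty$ otherwise. The graph of $\partial h$ is the union of the polyhedra
\[
G^J=\big\{\big((c_0,0,w),(1,\lambda,\nu)\big):w\le0,\ \nu\ge0,\ w_j=0\ (j\in J),\ \nu_j=0\ (j\notin J)\big\}.
\]
Only sets $J\subset\bar J$ matter. For these, $G^J$ has horizon
\[
R_J=\{(0,\lambda,\nu):\nu\ge0,\ \nu_j=0\ (j\notin J)\},
\]
whose faces are the cones $R_{J'}$ with $J'\subset J$. Write
\[
K_J(x)=A(x)R_J=\spn\{\nabla p_i(x):1\le i\le s\}+\cone\{\nabla q_j(x):j\in J\}.
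\]
We call $J\subset\bar J$ \emph{sufficient} for $f$ if $-\nabla f(\bar x)\in K_J(\bar x)$. We call it \emph{revealable} for $f$ if $-\nabla f(\bar x)$ is a limit of vectors in $K_J(x_r)$ for some $x_r\to\bar x$. These are the corresponding properties of $G^J$ for $g=0$. Tilting just changes $\nabla f(\bar x)$, so $G^J$ is reliable exactly when $J$ is sufficient for every objective for which it is revealable. In particular, reliability of the single piece $G^{\bar J}$ is the cone-continuity property (CCP) of \cite{CCP}.

One may also wish to identify the signs of the equality multipliers. For $\sigma\in\{-1,0,1\}^s$, let $G^{J,\sigma}$ be the part of $G^J$ where $\lambda_i\in\sigma_i\R_+$ for all $i$. Both families are of kind (i) in Corollary~\ref{family}.

For $I\subset\{1,\dots,s\}$ and $J\subset\bar J$, the pair $(I,J)$ is \emph{positively dependent} if there is a nontrivial relation
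\begin{equation}\label{relation}
\sum_{i\in I}\lambda_i\nabla p_i(\bar x)+\sum_{j\in J}\nu_j\nabla q_j(\bar x)=0,\qquad \nu\ge0 .
\end{equation}
The \emph{constant positive linear dependence} condition (CPLD) \cite{QW} asks that the gradients indexed by each positively dependent pair be linearly dependent at all points near $\bar x$. Its \emph{relaxed} form (RCPLD) \cite{RCPLD} fixes a set $I_0$ indexing a basis of $\spn\{\nabla p_i(\bar x)\}$. It makes the same demand only of pairs $(I_0,J)$, and asks in addition that $\nabla p$ have constant rank near $\bar x$.

\begin{theorem}\label{nlp}
All the sets $G^J$ are reliable if and only if RCPLD holds at $\bar x$. All the sets $G^{J,\sigma}$ are reliable if and only if CPLD holds at $\bar x$.
\end{theorem}

\begin{proof}
Suppose all the $G^J$ are reliable, so every balanced cone $R_J$ has constant rank. The subspace $R_\emptyset$ is balanced, so $\nabla p$ has constant rank. Given a nontrivial relation \eqref{relation} with $I=I_0$, let $J'$ be the support of $\nu$. Then $R_{J'}$ is balanced, and $\dim\bar A(\spn R_{J'})<|I_0|+|J'|$. This inequality persists near $\bar x$. The gradients indexed by $(I_0,J')$, and hence those indexed by $(I_0,J)$, therefore stay dependent, which is RCPLD.

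Suppose all the $G^{J,\sigma}$ are reliable. Given any nontrivial relation \eqref{relation}, let $I'$ and $J'$ be the supports of $\lambda$ and $\nu$, and let $\sigma$ be the sign vector of $\lambda$. The horizon of $G^{J',\sigma}$ is a balanced orthant of dimension $|I'|+|J'|$, and $\bar A$ is not injective on its span. By constant rank, neither is $A(x)$ for $x$ near $\bar x$. This is CPLD.

The converses follow the Carath\'eodory argument of \cite{QW,RCPLD}. Assume RCPLD, and let $e_r\in K_J(x_r)$ with $x_r\to\bar x$ and $e_r\to e$. For large $r$, the set $I_0$ indexes a basis of $\spn\{\nabla p_i(x_r)\}$. Apply Carath\'eodory's theorem modulo this span. It expresses $e_r$ through linearly independent gradients indexed by some pair $(I_0,J')$ with $J'\subset J$, the coefficients on $J'$ being nonnegative. Along a subsequence $J'$ is fixed, and by RCPLD the pair $(I_0,J')$ is not positively dependent. The coefficients are therefore bounded, since otherwise normalizing them would give a nontrivial relation \eqref{relation} in the limit. Hence $e\in K_J(\bar x)$. Under CPLD, the same argument applies to the cone generated by the vectors $\sigma_i\nabla p_i(x_r)$ and $\nabla q_j(x_r)$, $j\in J$, using the ordinary form of Carath\'eodory's theorem.
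\end{proof}

Together with Proposition~\ref{extreme}, this gives the following exact thresholds. The first line is the definition from \cite{CCP}. The last assumes that some equality or active inequality constraint has a nonzero gradient at $\bar x$.

\begin{center}
\begin{tabular}{ll}
\hline
Pieces & All are reliable if and only if\\
\hline
$G^{\bar J}$ alone & CCP holds\\
all $G^J$ & RCPLD holds\\
all $G^{J,\sigma}$ & CPLD holds\\
all polyhedra & each relation \eqref{relation} holds near $\bar x$ with the same coefficients\\
all closed sets & the Mangasarian--Fromovitz condition holds\\
\hline
\end{tabular}
\end{center}

Reliability concerns all objectives. If we admit only those for which $\bar x$ is critical, RCPLD is not always necessary, as the constraints $x_1=0$, $x_1x_2=0$ show at the origin. It does remain necessary in the following two cases.

\begin{corollary}\label{minimizer}
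Suppose RCPLD fails at $\bar x$. Then there are a set $J\subset\bar J$ and a vector $e$ such that $J$ is revealable but not sufficient for each objective
\[
f(x)=-\ip{e}{x}+\gamma|x-\bar x|^2\qquad(\gamma>0).
\]
Moreover, the following hold.
\begin{itemize}
\item[\rm(a)] If CCP holds, then $\bar x$ has a multiplier vector. If the constraints are also $C^2$ and $\gamma$ is large, then $\bar x$ satisfies the second-order sufficient condition.
\item[\rm(b)] If $p$ is affine and each $q_j$ is a convex polynomial, then $\bar x$ is the unique global minimizer.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{nlp} and Corollary~\ref{family}, some balanced cone $R_J$ does not have constant rank. Lemma~\ref{escape} supplies $e$. Under CCP we have $e\in K_{\bar J}(\bar x)$. The corresponding Lagrangian has a positive definite Hessian for large $\gamma$, which proves (a).

For (b), let $\bar x+d$ be feasible. Then $\ip{\nabla p_i}{d}=0$ for all $i$, and $\ip{\nabla q_j(\bar x)}{d}\le0$ for $j\in J$. Since $R_J$ is balanced, a relation \eqref{relation} holds with $\nu_j>0$ for all $j\in J$, so these inequalities are equations. By convexity, each such $q_j$ vanishes on the segment $[\bar x,\bar x+d]$, and hence, being a polynomial, on the whole line through it. For any $x$ and all real $\tau$, we then have
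\[
0=q_j(\bar x+\tau d)\ge q_j(x)+\ip{\nabla q_j(x)}{\bar x+\tau d-x},
\]
which forces $\ip{\nabla q_j(x)}{d}=0$. Thus $d$ is orthogonal to every cone $K_J(x)$, and so to $e$. It follows that $f(\bar x+d)=f(\bar x)+\gamma|d|^2$.
\end{proof}

\section{Misidentifying activity via a proximal subproblem}\label{sec:prox}

The sequences in Lemma~\ref{escape} were chosen freely, and one might hope that an algorithm would avoid them. Fix $\mu>0$ and consider the subproblem of \cite[Section 6]{LW},
\begin{equation}\label{prox}
\min_d\ h\big(c(x)+\nabla c(x)d\big)+\frac\mu2|d|^2 .
\end{equation}
A \emph{run} is an infinite sequence $x_{r+1}=x_r+d_r$ in which \eqref{prox} at $x_r$ is feasible and is solved by $d_r$. For (NLP), the subproblem is a strictly convex quadratic program, and we set
\[
J(r)=\{j:q_j(x_r)+\ip{\nabla q_j(x_r)}{d_r}=0\}.
\]
(The definition in \cite{LW} allows any positive tolerances tending to zero. Sufficiently small tolerances give the same sets.) The optimality conditions say that $-\nabla f(x_r)-\mu d_r\in K_{J(r)}(x_r)$. Hence, along a run converging to $\bar x$, every set that occurs infinitely often is revealable.

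The converse holds after a reformulation. Introduce variables $y\in\R^2$ and write $\phi=\phi(y)=y_1^2-y_2$. A \emph{padding} of (NLP) is a problem
\begin{equation}\label{pad}
\begin{array}{ll}
\text{minimize}& f(x)+\ip{k(\phi)}{x-\bar x}+\frac\mu4y_1^2\\[2pt]
\text{subject to}& p(x)+a(\phi)=0,\quad q(x)+b(\phi)\le0,\quad \phi=0,
\end{array}
\end{equation}
where $a,b,k$ are $C^\infty$ vector functions vanishing at $0$ together with all their derivatives. The feasible set is the product of the original one with a parabola, and on it the objective is $f(x)+\frac\mu4y_1^2$. The cone $K_J(x)$ becomes $K_J(x)\times\R\nabla\phi(y)$. Consequently, at $(\bar x,0)$ a padding has the same sufficient sets and the same revealable sets as (NLP) has at $\bar x$. It satisfies CCP, RCPLD or the Mangasarian--Fromovitz condition exactly when (NLP) does.

\begin{theorem}\label{realize}
Let $\mu>0$, and let $J_0,J_1,\dots$ be any sequence of revealable sets for $f$. Then some padding has a run converging linearly to $(\bar x,0)$ with $J(r)=J_r$ for every $r$.
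\end{theorem}

The proof fits smooth data to a prescribed orbit, a device used for other algorithms in \cite{BP}.

\begin{proof}
Put $\epsilon_r=2^{-r^2}$. By revealability, we can choose $x_r$ and $e_r\in K_{J_r}(x_r)$ with
\[
|x_r-\bar x|\le\epsilon_r,\qquad |\nabla f(x_r)+e_r|\le\epsilon_r .
\]
Let $d_r=x_{r+1}-x_r$ and $\ell_r=q(x_r)+\nabla q(x_r)d_r$. By taking all the $x_r$ close enough to $\bar x$, we ensure that $\ell_{r,j}<0$ for $j\notin\bar J$. Define
\[
a_r=-p(x_r)-\nabla p(x_r)d_r,\qquad k_r=-\nabla f(x_r)-e_r-\mu d_r,
\]
\[
b_{r,j}=\begin{cases}-\ell_{r,j}&(j\in J_r)\\ -\ell_{r,j}-\epsilon_r&(j\in\bar J\setminus J_r)\\ 0&(j\notin\bar J).\end{cases}
\]
All three sequences are $O(\epsilon_r)$. Take a $C^\infty$ function $\chi$ supported in $(\frac12,2)$ and equal to $1$ near $1$, and set
\[
(a,b,k)(\phi)=\sum_{r\ge0}\chi(4^r\phi)\,(a_r,b_r,k_r).
\]
The terms have disjoint supports, and the $l$th derivative of the $r$th term is $O(4^{lr}\epsilon_r)$. The series therefore converges uniformly with all its derivatives, and it defines a padding.

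We claim that the points $(x,y)=(x_r,(2^{-r},0))$ form a run. At such a point $\phi=4^{-r}$, so $a,b,k$ are locally constant and the subproblem separates. Its $y$-part is
\[
\min_\Delta\ \frac\mu2y_1\Delta_1+\frac\mu2|\Delta|^2\quad\text{subject to}\quad y_1^2+2y_1\Delta_1-\Delta_2=0 .
\]
The unconstrained minimizer $(-y_1/2,0)$ is feasible, so it is the solution. In the $x$-part, $d_r$ is feasible with active set exactly $J_r$. It is optimal because $-(\nabla f(x_r)+k_r+\mu d_r)=e_r\in K_{J_r}(x_r)$.
\end{proof}

\begin{corollary}
Fix $\mu>0$. If RCPLD holds at $\bar x$, then for every objective, along every run of (NLP) converging to $\bar x$ and every run of a padding converging to $(\bar x,0)$, the set $J(r)$ is sufficient for all large $r$. If RCPLD fails, then for some objective and some padding there is a run converging to $(\bar x,0)$ along which $J(r)$ is never sufficient.
\end{corollary}

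\begin{proof}
The first claim follows from Theorem~\ref{nlp}, since sets that occur infinitely often are revealable. For the second, apply Theorem~\ref{realize} with every $J_r$ equal to the set $J$ of Corollary~\ref{minimizer}.
\end{proof}

Theorem~\ref{realize} gives a single run, and its data are not analytic. The next example has polynomial data and fails from almost every nearby starting point.

\begin{example}\label{poly}
With $x,y\in\R^2$ and $\phi=y_1^2-y_2$, minimize $-x_2+\frac12y_1^2$ subject to $\phi=0$ and
\[
q_1=x_1+x_2^2\le0,\quad q_2=-x_1+x_2^2\le0,\quad q_3=x_2+\phi^2\le0,\quad q_4=-x_2\le0 .
\]
The origin is the unique minimizer. Its multipliers are the pairs $(\lambda,\nu)$ with $\lambda=0$, $\nu\ge0$, $\nu_1=\nu_2$ and $\nu_3=1+\nu_4$. An index set is therefore sufficient exactly when it contains $3$.

This problem is well behaved in most respects. Some multiplier has $\nu>0$. The critical cone is the $y_1$-axis, and the second-order sufficient condition holds for every multiplier. The constraint violation bounds $|x_1|$, $|x_2|$ and $|\phi|$, and hence the distance to the feasible set. Finally, $K_{\bar J}$ is the three-dimensional subspace $\R^2\times\R\nabla\phi$ at every point, so CCP and CRSC hold.

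We claim that \emph{for each $\mu\ge7$, every starting point sufficiently near the origin with $y_1\ne0$ generates a run converging linearly to the origin, with $J(r)=\{1,2\}$ for all large $r$.}

Mark the next iterate by a superscript $+$. Since the linearization of $\phi$ must vanish, that of $\phi^2$ equals $-\phi^2$, and the subproblem separates. Solving its $y$-part gives
\[
\Delta:=y_1^+-y_1=-\frac{(1+2\mu\phi)\,y_1}{\mu(1+4y_1^2)},\qquad y_2^+=y_1^2+2y_1\Delta,\qquad \phi^+=\Delta^2 .
\]
The $x$-part minimizes $-x_2^++\frac\mu2|x^+-x|^2$ subject to
\[
|x_1^+|\le x_2^2-2x_2x_2^+,\qquad 0\le x_2^+\le\phi^2 .
\]
These constraints admit $x^+=0$. After minimizing over $x_1^+$, the derivative of the objective with respect to $x_2^+$ is
\[
-1+\mu(x_2^+-x_2)+2\mu x_2\max\{|x_1|-x_2^2+2x_2x_2^+,\,0\},
\]
which is negative near the origin. Hence $x_2^+$ is as large as possible:
\begin{equation}\label{x2}
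x_2^+=\min\{x_2/2,\ \phi^2\}\ \ \text{if }x_2>0,\qquad x_2^+=\phi^2\ \ \text{if }x_2\le0 .
\end{equation}
Thus $x^+$ and $y_2^+$ are $O(|(x,y)|^2)$, while $y_1^+=(1-1/\mu+O(|(x,y)|))\,y_1$. This proves local linear convergence. It also shows that $y_1$ never vanishes, that $\phi_r>0$ for $r\ge1$, and that
\[
\phi_{r+1}^2/\phi_r^2\to(1-1/\mu)^4\ge(6/7)^4>1/2 .
\]
By \eqref{x2}, for large $r$ the $r$th iterate satisfies $0<x_2/2\le\phi_{r-1}^2/2<\phi_r^2$. Then $x^+=(0,x_2/2)$, and exactly the first two inequalities are active, as claimed.

Imposing $q_1=q_2=0$ and discarding $q_3$ and $q_4$ gives a first-order system with no solution. Those equations force $x_2=0$, whereas stationarity requires $2x_2(\nu_1+\nu_2)=1$.
\end{example}

\section{The order of identification}\label{sec:order}

We return to the case where \eqref{cq} holds. Changes of active set between iterations are a known difficulty in degenerate problems \cite{Wright}, although in \cite[Example 6.1]{LW} the same sets are revealed at every step. Theorem~\ref{realize} already allows any sequence of sufficient sets, but with data that depend on the sequence. We now obtain all sequences from one convex problem with quadratic data.

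Fix $t\ge2$ and let $\kappa=6t+8$. The variable is $x=(y,z)$, where $y=(\alpha,\beta,w)\in\R\times\R\times\R^t$ and $z\in\R^t$. Define
\begin{align*}
E(y)&=\big(\alpha+\alpha\beta,\ \ \beta+\beta^2,\ \ (w_j+w_j^2-\alpha w_j)_{j=1}^t\big),\\
c(x)&=\big(\tfrac\kappa2|x|^2,\ E(y),\ \alpha z-w\big),\\
h(c_0,e,\ell)&=c_0+2\|e\|_1+\max_j\ell_j .
\end{align*}
The function $h$ is finite and polyhedral, so \eqref{cq} holds. The set $\partial h(0)$ consists of the vectors $v=(1,\lambda,\nu)$ with $\|\lambda\|_\infty\le2$ and $\nu$ in the unit simplex. For each of them, the eigenvalues of the Hessian of $\ip{v}{c(\cdot)}$ are at least $\kappa-2(1+2+3t)-1=1$. Thus $h\circ c$ is a maximum of finitely many strongly convex quadratics.

The multipliers at $\bar x=0$ are the vectors $v\in\partial h(0)$ with $\lambda=(0,0,\nu)$. In particular, $0$ is the minimizer, and some multiplier lies in $\ri\partial h(0)$. For nonempty $J\subset\{1,\dots,t\}$, let $G_J$ be the part of $\gph(\partial h)$ where $\ell_j=\max_i\ell_i$ for $j\in J$ and $\nu_j=0$ for $j\notin J$. These $2^t-1$ closed sets cover the graph, and each is actively sufficient.

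\begin{theorem}\label{order}
For this problem, let $\mu\ge110t$, and let $J_0,J_1,\dots$ be any sequence of nonempty subsets of $\{1,\dots,t\}$. Then every neighborhood of $0$ contains a run that converges quadratically to $0$ and has the following properties at each step $r$.
\begin{itemize}
\item[\rm(a)] The largest components of the linearization of $\alpha z-w$, evaluated at the solution of \eqref{prox}, are exactly those in $J_r$.
\item[\rm(b)] The multiplier $(1,\lambda,\nu)$ of the subproblem is unique, with $\nu_j\ge\frac1{2t}$ for $j\in J_r$ and $\nu_j=0$ otherwise.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\epsilon=2/(\mu-\kappa)$ and $\delta=4\epsilon$. Since $\mu-\kappa\ge96t$, we have $\delta\le\frac1{12t}$. We choose $\alpha_0>0$ small, and the constants implicit in $O(\cdot)$ depend only on $t$ and $\mu$. We construct the $y$-components forwards and the $z$-components backwards, and then verify optimality.

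\emph{Step 1: the $y$-components.} These follow Newton's method for $E(y)=0$. When $\beta=\epsilon\alpha$, the linearized equations give
\[
\alpha^+=\rho\alpha,\qquad \beta^+=\epsilon\alpha^+,\qquad w_j^+=\frac{w_j(w_j-\alpha+\alpha^+)}{1+2w_j-\alpha},\qquad\text{where }\rho=\frac{\epsilon\alpha}{1+2\epsilon\alpha}.
\]
Take $\beta_0=\epsilon\alpha_0$. Then $0<\alpha_{r+1}\le\epsilon\alpha_r^2\le\alpha_0$ for all $r$. In the scaled variable $\xi=w/\alpha$, the last recursion reads
\[
\xi_j^+=\frac{1+2\epsilon\alpha}{1+\alpha(2\xi_j-1)}\cdot\frac{\xi_j(\xi_j-1+\rho)}{\epsilon}=\frac{\xi_j(\xi_j-1)}{\epsilon}+O(\alpha)
\]
for $\xi_j\in[-1,2]$. Let $I_0=[-\delta,\delta]$ and $I_1=[1-\delta,1+\delta]$. At the two endpoints of either interval, the leading term takes the values $4(1+\delta)$ and $-4(1-\delta)$. For small $\alpha_0$, the image of each interval therefore covers $I_0\cup I_1$ at every step.

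We now use the classical covering argument (see \cite{LY}). The points of $I_0$ whose orbits follow a given finite list of these intervals form a nonempty compact set. These sets decrease as the list grows, so every infinite list is followed by some orbit. Treating each coordinate separately, we choose $\xi_0\in I_0^t$ so that, for all $r$,
\begin{equation}\label{code}
\xi_{r+1,j}\in I_0\quad(j\in J_r),\qquad \xi_{r+1,j}\in I_1\quad(j\notin J_r).
\end{equation}

\emph{Step 2: the $z$-components.} Fix $r$, and write $J=J_r$, $z=\alpha\zeta$ and $z^+=\alpha^+\zeta^+$. Stationarity of \eqref{prox} with respect to $z$ means $\kappa z+\alpha\nu+\mu(z^+-z)=0$, that is,
\begin{equation}\label{back}
\zeta=\frac{\mu\rho\,\zeta^++\nu}{\mu-\kappa}.
\end{equation}
The linearization of $\alpha z-w$ is $\ell=\alpha z^+-(\alpha-\alpha^+)z-w^+$. Substituting \eqref{back} gives
\begin{equation}\label{ell}
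\ell=\frac{\alpha^2(1-\rho)}{\mu-\kappa}\,(\eta-\nu),\qquad\text{where}\quad
\eta=\rho\Big(\frac{\mu-\kappa}{1-\rho}-\mu\Big)\zeta^+-\frac{2\xi^+}{1+\epsilon\alpha}.
\end{equation}
For $\zeta^+$ in the cube $Q=[-1,1]^t$, we have $\eta=-2\xi^++O(\alpha)$. If $\alpha_0$ is small, \eqref{code} then gives $|\eta_j|\le3\delta$ for $j\in J$ and $\eta_j\le-2+3\delta$ for $j\notin J$. Let $\bar\eta$ be the mean of $\eta_j$ over $j\in J$, and \emph{define}
\[
\nu_j=\frac1{|J|}+\eta_j-\bar\eta\quad(j\in J),\qquad \nu_j=0\quad(j\notin J).
\]
These numbers sum to one, and $\nu_j\ge\frac1t-6\delta\ge\frac1{2t}$ for $j\in J$. On $J$, the components of $\eta-\nu$ have the common value $\bar\eta-1/|J|\ge-1-3\delta$. Off $J$, they are at most $-2+3\delta$, which is smaller.

With this choice of $\nu$, formula \eqref{back} defines a continuous map $T_r\colon\zeta^+\mapsto\zeta$. It sends $Q$ into $Q$, since $\mu\rho+1\le\mu-\kappa$ for small $\alpha_0$. For each $l$, the sequences in $Q^{\mathbb N}$ with $\zeta_r=T_r(\zeta_{r+1})$ for all $r\le l$ form a nonempty compact set, and these sets are nested. Some sequence therefore satisfies all the equations, and we set $z_r=\alpha_r\zeta_r$. By \eqref{ell}, at step $r$ the largest components of $\ell$ are exactly those in $J_r$, and $\nu$ is a subgradient of the maximum function at $\ell$.

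\emph{Step 3: optimality.} Stationarity with respect to $y$ reads
\[
\nabla E(y)^*\lambda=\big(-\ip{z}{\nu},\,0,\,\nu\big)-\kappa y-\mu(y^+-y).
\]
Both $x$ and $x^+$ are $O(\alpha)$, and $\nabla E(y)=I+O(\alpha)$. The equation thus has a unique solution $\lambda=(0,0,\nu)+O(\alpha)$, and $\|\lambda\|_\infty<2$ for small $\alpha_0$. The linearization of $E$ vanishes by Step 1, so $(1,\lambda,\nu)$ is a subgradient of $h$ at $c(x)+\nabla c(x)(x^+-x)$. Hence $x^+-x$ is the solution of the strongly convex subproblem \eqref{prox}.

The multiplier is unique, because \eqref{back} determines $\nu$ and the last display then determines $\lambda$. Finally, $\alpha_r\le|x_r|=O(\alpha_r)$, which gives quadratic convergence within any prescribed neighborhood of $0$.
\end{proof}

By part (b), the point of $\gph(\partial h)$ produced at step $r$ lies at distance at least $\frac1{2t}$ from $G_J$ unless $J\supset J_r$. If $J_r$ cycles through the singletons, then only $G_{\{1,\dots,t\}}$ is revealed along the whole run. Split that piece into $t$ closed parts, according to which component of $\nu$ is largest, and no piece is revealed along the whole run. In general, then, a finite decomposition guarantees a revealed piece only along a subsequence. These statements concern the sets found by the subproblem. They do not conflict with rules, such as that of \cite{FFK}, which recover the full active set from an error bound.

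The starting points in Theorem~\ref{order} are special. We close with a planar problem in which the failure to settle is typical.

\begin{example}
Identify $\R^2$ with $\mathbb C$, and consider the strongly convex function
\[
3|x|^2+2\,|\mathrm{Re}(x+x^2)|+2\,|\mathrm{Im}(x+x^2)|+|\mathrm{Im}\,x|,
\]
with outer function $h(c)=c_0+2|c_1|+2|c_2|+|c_3|$. Fix any $\mu>0$. For small $x$, the subproblem \eqref{prox} returns the Newton iterate $x^+=x^2/(1+2x)$ for the equation $x+x^2=0$. Indeed, if $\nu$ is a subgradient of $|\cdot|$ at $\mathrm{Im}\,x^+$, then stationarity gives multipliers $(0,-\nu)+O(|x|)$ for $(c_1,c_2)$, and these lie in $(-2,2)^2$.

The classical substitution $\omega=x/(1+x)$ turns this iteration into $\omega^+=\omega^2$ \cite{Cayley}. Moreover, $\mathrm{Im}\,\omega$ has the same sign as $\mathrm{Im}\,x$. The multiplier of the last term at step $r$ is therefore the sign of $\sin(2^{r+1}\arg\omega_0)$, whenever this is nonzero. These signs are given by the binary digits of $\arg\omega_0/(2\pi)$. By Borel's normal number theorem, for almost every starting point near $0$, each pattern of $l$ consecutive multipliers $\pm1$ occurs with limiting frequency $2^{-l}$.
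\end{example}

\end{document}
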